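\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{\bf Different cues have no common limit in the effective dynamics of the Little-Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two different cues of a stored pattern lead the Little-Hopfield network to the same state. We work with the effective dynamics of the generating functional analysis, in which the number of neurons tends to infinity before the time does. At zero temperature and every loading $\alpha>0$, we prove that two runs started at Hamming distance $d_0>0$ never converge to the same fixed point or two-cycle. Their distance at time $t$ is at least $c\,d_0/t$. If each run converges to a fixed point or two-cycle, which we do not prove, the limits differ on a positive fraction of the neurons. For cues of equal overlap this fraction then vanishes with $d_0$, but more slowly than any power. At positive temperature the distance stays bounded away from zero, even though the thermal noise is shared. In the extremely diluted symmetric network the even and odd times behave as two runs. As a consequence, its zero-temperature effective dynamics never converges to a fixed point.
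\end{abstract}

\section{Introduction}

The generating functional analysis (GFA) reduces the parallel dynamics of a large neural network to that of one neuron, subject to a coloured noise and a retarded self-interaction \cite{C01,GDM87,EO92}. Boll\'e, Busquets Blanco and Verbeiren \cite{BBV} showed that the usual signal-to-noise analysis (SNA) of the Little-Hopfield model results from keeping only the one-step response $G(t+1,t)$. Two by-products of their comparison are our starting point. One is a modified noise whose covariance equals the correlation function of the spins. The other is the identity $G(t,t-2)=0$.

Both methods judge retrieval by the overlap with a pattern. At positive loading a fraction of the neurons remains wrong, and the overlap does not tell which ones. Are they the same for all cues? Within one run, are they eventually the same at even and odd times?

For the extremely diluted asymmetric network, which has no self-interaction, the distance between two runs obeys a closed recursion and does not vanish \cite{DGZ87}; see \cite{D87} for asymmetric spin glasses with shared thermal noise. For symmetric couplings less is known. Gardner, Derrida and Mottishaw \cite{GDM87} measured the final distance $d(\infty)$ between two zero-temperature runs of the Sherrington-Kirkpatrick (SK) model. Their data suggested that it has a nonzero limit as the initial distance tends to zero. At small loading, Koml\'os and Paturi \cite{KP88} proved that cues are driven into a small ball around the pattern. Many metastable states lie near a pattern \cite{G86,KP88}, and two-cycles dominate the average number of attractors \cite{F97}, but such counts do not say which states are reached. Huang and Sellke \cite{HS25} proved that broad classes of algorithms cannot reach SK states with a gap in the local fields. This restricts the end point of one run, but does not compare two.

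Here we prove that, in the GFA, two different cues never have a common limit, for any $\alpha>0$. At temperature $T>0$ the last time step alone keeps the runs apart (Theorem~\ref{th:T}). At $T=0$ the whole history is needed. We show that the distance is at least of order $1/t$, and that it stays above a constant if the runs converge to fixed points or two-cycles (Theorem~\ref{th:main}). Under that assumption, and for equal initial overlaps, the final distance tends to zero with the initial one, but more slowly than any power (Theorem~\ref{th:near}). For extremely diluted networks at $T=0$, the same argument shows that a single run never converges to a fixed point (Theorem~\ref{th:dil}). We know of no earlier proof of these statements for symmetric couplings.

We do not solve the dynamics. Instead we follow the margin by which a hyperplane separates all past states of one run from all past states of the other. The normal of this hyperplane defines a Gaussian variable that pushes the two runs in opposite directions, and its fluctuations keep the next states separated.

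Section 2 gives the effective dynamics and its basic properties. Section 3 introduces the margin and derives a recursion for it. Section 4 treats two cues at zero temperature, and Section 5 a single run in the diluted architectures. Section 6 lists what remains open.

\section{Generating functional approach for two cues}

\subsection{The Little-Hopfield model}

The network has $N$ Ising neurons and stores $\alpha N$ independent unbiased patterns in the couplings $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$, with $J_{ii}=0$. The parallel update is
\[
\sigma_i(t+1)=\sgn\Big(\sum_jJ_{ij}\sigma_j(t)+T\gamma_i(t)\Big),
\]
where $\sgn(0)=1$ and the thermal fields are independent with density $\frac12(1-\tanh^2\gamma)$. We choose the gauge in which the condensed pattern is $+1$ at every site.

Two runs $\sigma$ and $\sigma'$ use the same couplings and thermal fields. The pairs $(\sigma_i(0),\sigma'_i(0))$ are independent and identically distributed, and independent of the other patterns. The two cues have overlaps $m_0,m_0'\in[0,1]$ and differ on a fraction $d_0>0$ of the sites.

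\subsection{The effective local field}

For $N\to\infty$ at fixed times, the GFA gives the process \cite{BBV,C01}
\begin{gather}
\sigma(t+1)=\sgn\big(h(t)+T\gamma(t)\big),\label{eq:dyn}\\
h(t)=U(t)+\sqrt\alpha\,\eta(t),\qquad U(t)=m(t)+\alpha(R\sigma)(t).\label{eq:h}
\end{gather}
Here $m(t)=\av{\sigma(t)}$ and $(R\sigma)(t)=\sum_{s<t}R(t,s)\sigma(s)$. The response $G(t,s)$ is the derivative of $\av{\sigma(t)}$ with respect to a constant added to $h(s)$, with $m$, $R$ and the law of $\eta$ held fixed. In the fully connected network
\begin{equation}\label{eq:fc}
R=G+G^2+\cdots,\qquad \eta=\phi+R\phi .
\end{equation}
The modified noise $\phi$ is a centred Gaussian process, independent of the cues and thermal fields, with covariance $C(t,s)=\av{\sigma(t)\sigma(s)}$. In extremely diluted networks
\begin{equation}\label{eq:dil}
R=kG,\qquad\eta=\phi,\qquad 0\le k\le1,
\end{equation}
where $k=1$ for symmetric and $k=0$ for asymmetric dilution. Sections 2--4 apply to both (\ref{eq:fc}) and (\ref{eq:dil}). We put $k=1$ in the case (\ref{eq:fc}), so that always $R\phi=kG\eta$.

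Two runs are described by the same equations with a doubled time index. A field applied to one run does not affect the other, so the response is block diagonal. Each run therefore obeys (\ref{eq:dyn})--(\ref{eq:h}) with its own $m$ and $R$. The noises are jointly Gaussian, with
\[
\av{\phi(t)\phi'(s)}=\av{\sigma(t)\sigma'(s)}.
\]
All our results are statements about this process. Its derivation from the finite network is not repeated here.

We write $\|F\|^2=\av{F^2}$. Sending every spin to the corresponding $\phi$ defines a linear isometry $\cI$ from the closed span of the spins onto the closed span $\cH$ of the noises. Let $\Pi$ be the orthogonal projection onto $\cH$. The Hamming distance between two $\pm1$ variables is
\[
d(\sigma,\tau)=P(\sigma\ne\tau)=\tfrac14\|\sigma-\tau\|^2 ,
\]
and we abbreviate $d(t)=d(\sigma(t),\sigma'(t))$.

A run \emph{settles} if $\sigma(2t)$ and $\sigma(2t+1)$ both converge in this distance. Equivalently, $C(t,s)\to1$ as $t,s\to\infty$ with $t-s$ even. It settles on a fixed point if the two limits agree, and on a two-cycle otherwise.

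\subsection{Monotonicity and bounds}

Let $\Phi$ be the standard normal distribution function. We use two classical facts.

\emph{Association} \cite{P82,EPW67}. Let $Y$ be a Gaussian vector with non-negative covariances and $X$ an independent real random variable. Then any two bounded non-decreasing functions of $(X,Y)$ have non-negative covariance.

\emph{Isoperimetry} \cite{B75,ST78}. Under the standard Gaussian measure, enlarging a Borel set $A$ by a Euclidean ball of radius $x$ raises $\Phi^{-1}(P(A))$ by at least $x$. Consequently, if $Y$ is a Gaussian vector with any mean and with variances at most $B^2$, and $A$ is an increasing Borel set, then
\begin{equation}\label{eq:iso}
\Phi^{-1}\big(P(Y+x\mathbf 1\in A)\big)\ge\Phi^{-1}\big(P(Y\in A)\big)+x/B,\qquad x\ge0 .
\end{equation}
Indeed, moving the underlying standard vector by $x/B$ changes no coordinate of $Y$ by more than $x$.

From now on $B=1+\alpha^{-1/2}$.

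\begin{lemma}\label{le:basic}
Each run is well defined and has the following properties.
\begin{itemize}
\item[(i)] The entries of $G$ and $R$ are non-negative. Both $\sigma(t+1)$ and $U(t)$ are non-decreasing in $\sigma(0),\eta(0),\dots,\eta(t)$. Given the cue, the thermal fields and $\eta(0),\dots,\eta(t-1)$, the spin $\sigma(t+1)$ takes both values with positive probability.
\item[(ii)] $\Pi\sigma(t)=\sqrt\alpha\,(G\eta)(t)$. Moreover, $\|(R\sigma)(t)\|\le\alpha^{-1/2}$, $\|\eta(t)\|\le B$ and $\|U(t)\|\le\sqrt\alpha B$.
\item[(iii)] At $T=0$ we have $C(t,s)\ge0$, $\|\eta(t)\|\ge1$ and
\[
P\big(\sigma(t+1)=\pm1\,\big|\,\sigma(0)=1\big)\ge\tfrac12\Phi(-2B).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $\sigma(0),\dots,\sigma(t)$ are linearly independent and that $G\ge0$ up to time $t$. Then $R\ge0$ up to time $t$, and $(\eta(0),\dots,\eta(t))$ is non-degenerate. External fields shift the mean of this vector, so $\av{\sigma(t+1)}$ is smooth in them. The spin $\sigma(t+1)$ is a composition of non-decreasing maps, whence $G(t+1,s)\ge0$. Since $\eta(t)$ has positive conditional variance, $\sigma(t+1)$ conditionally takes both values. It is thus not in the span of the earlier spins, which closes the induction.

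(ii) Gaussian integration by parts gives
\[
\av{Y\sigma(t)}=\sqrt\alpha\sum_sG(t,s)\av{Y\eta(s)},\qquad Y\in\cH .
\]
This is the formula for $\Pi\sigma(t)$, and it implies $\|(G\eta)(t)\|\le\alpha^{-1/2}$. The three bounds follow from $\cI(R\sigma)=R\phi=kG\eta$.

(iii) Suppose that $m\ge0$ and $C\ge0$ up to time $t$. Keeping $R$ and the noise, replace the $m(s)$ by zero and the cue by an unbiased one. This can only lower $\av{\sigma(t+1)}$, and it makes this mean zero by symmetry. Hence $m(t+1)\ge0$. The covariances of $\eta$ up to time $t$ are at least those of $\phi$. In particular $\|\eta(t)\|\ge1$, and association gives $C(t+1,s)\ge m(t+1)m(s)\ge0$.

Now condition on $\sigma(0)=1$, an event of probability at least $\frac12$. By (ii), $|U(t)|\le2\sqrt\alpha B$ with conditional probability at least $\frac12$. The events $\{U(t)\le2\sqrt\alpha B\}$ and $\{\eta(t)<-2B\}$ are decreasing in the noise, hence positively correlated. Together they force $h(t)<0$. The other sign is treated in the same way.
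\end{proof}

\section{Separation of two runs}

\subsection{The margin}

List the variables $\sigma(t)$ and $-\sigma'(t)$, $t\ge0$, as $\tau_i$, with times $t_i$. A \emph{combination} is a finite sum $F=\sum_iw_i\tau_i$ with $w_i\ge0$. Its total weight at time $n$ is denoted by $W_n$, and its total weight at later times by $W_{>n}$.

For $n\le t$, the \emph{margin} $\Delta_n(t)\in[0,1]$ is the largest $\delta$ such that
\[
\|F\|\ge\delta\,(W_n+W_{>n})
\]
for all combinations involving times at most $t$. Since $\|w\sigma(0)-w'\sigma'(0)\|^2=(w-w')^2+4ww'd_0$, we have
\begin{equation}\label{eq:start}
\Delta_0(0)\ge\sqrt{d_0}.
\end{equation}

\begin{lemma}\label{le:dir}
If $0<\delta\le\Delta_n(t)$, there is a $Y\in\cH$ with $\|Y\|=1$ such that $\av{Y\eta(s)}$ and $-\av{Y\eta'(s)}$ are non-negative for $s\le t$, and at least $\delta$ for $n\le s\le t$.
\end{lemma}

\begin{proof}
The combinations up to time $t$ with $W_n+W_{>n}=1$ form a closed convex polyhedron. Its point $v$ of least norm has $\|v\|=\Delta_n(t)$, and $\av{v(F-v)}\ge0$ for every $F$ in the polyhedron. Take $F=\tau_i$ if $t_i\ge n$, and $F=v+\tau_i$ otherwise. Then $f=v/\|v\|$ satisfies $\av{f\tau_i}\ge\delta$ in the first case and $\av{f\tau_i}\ge0$ in the second. Thus $Y=\cI f$ has the stated covariances with $\phi$ and $\phi'$. The same bounds hold for $\eta$ and $\eta'$ because $R,R'\ge0$.
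\end{proof}

We use this direction by resampling it. Let $Z$ be a standard normal variable such that $Z$ and the noises form a Gaussian family independent of the cues and thermal fields. Write
\[
\eta(s)=\eta^\perp(s)+b(s)Z,\qquad b(s)=\av{Z\eta(s)},
\]
and similarly for $\eta'$. Let $F^*$ be obtained from $F$ by replacing $Z$ with an independent copy $Z^*$. Then $\frac12\|F-F^*\|^2$ is a mean conditional variance of $F$, so
\begin{equation}\label{eq:res}
\|F\|^2\ge\tfrac12\|F-F^*\|^2 .
\end{equation}
If all $\tau_i$ occurring in $F$ are monotone in $Z$ in the same sense, the differences $\tau_i-\tau_i^*$ have a common sign in every realization. Dropping terms, or dropping cross terms between groups, can then only decrease the right-hand side of (\ref{eq:res}).

\subsection{Positive temperatures}

\begin{theorem}\label{th:T}
For $\alpha>0$ and $T>0$ there is a $c=c(\alpha,T)>0$ such that the effective dynamics satisfies $d(t)\ge c\,d_0^{\,2^{-t}}$ for all $t\ge0$.
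\end{theorem}

\begin{proof}
Suppose that $\delta=\Delta_t(t)>0$, and take $Z=Y$ from Lemma~\ref{le:dir} with $n=t$. All $\tau_i$ with $t_i\le t+1$ are non-decreasing in $Z$, and
\[
|h(t)-h(t)^*|\ge\sqrt\alpha\,\delta\,|Z-Z^*| .
\]
Put $M=10\sqrt\alpha B$. We have $\|h(t)\|\le M/5$ and $P(|Z-Z^*|\ge1)>0.4$. So with probability at least $\frac14$, both fields lie in $[-M,M]$ and $|Z-Z^*|\ge1$. Averaging over $\gamma(t)$ gives
\[
d\big(\sigma(t+1),\sigma(t+1)^*\big)=\frac12\Big\langle\Big|\tanh\frac{h(t)}T-\tanh\frac{h(t)^*}T\Big|\Big\rangle\ge c_1\delta,
\]
where $c_1=\min\{1,\sqrt\alpha/(8T\cosh^2(M/T))\}$. The same holds for the second run.

Keeping only the two spins at time $t+1$ in (\ref{eq:res}), we find $\|F\|^2\ge c_1\delta W_{t+1}^2$ for every combination up to time $t+1$. Hence $\Delta_{t+1}(t+1)^2\ge c_1\Delta_t(t)$. With (\ref{eq:start}) this yields $\Delta_t(t)^2\ge c_1^2d_0^{\,2^{-t}}$. Finally, $F=\frac12(\sigma(t)-\sigma'(t))$ shows that $d(t)\ge\Delta_t(t)^2$.
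\end{proof}

This proof draws its lower bound from the one-step response, the part that the SNA retains. At $T=0$ that response is twice the density of the local field at the origin. Simulations of zero-temperature quenches show this density being depleted \cite{EBKZ24}, so we must allow for a response that is spread over the whole past.

\subsection{Sensitivity at zero temperature}

For the rest of the paper $T=0$. Given a $\sigma$-field $\cG$, let
\[
e(\sigma|\cG)=\av{\min(q,1-q)},\qquad q=P(\sigma=1|\cG).
\]
This is the least error probability of a guess of $\sigma$ based on $\cG$. It changes by at most $d(\sigma,\tau)$ when $\sigma$ is replaced by $\tau$.

The next lemma shows that averaging over nearby states cannot remove the sensitivity to the noise.

\begin{lemma}\label{le:sens}
Let $\cG$ be generated by $\sigma(0)$ and $\eta^\perp(s)$, $s<n$, and let $\kappa>0$. Let $F$ be a convex combination of finitely many spins of one run, each with $e(\sigma(t)|\cG)\ge\kappa$, and with mutual distances at most $r\le\kappa/8$. For the noises on which these spins depend, suppose that $b(s)\ge0$, and that $b(s)\ge\delta$ when $s\ge n$, where $0<\delta\le1$. Then
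\[
\tfrac12\|F-F^*\|^2\ge\frac{a_0\,\delta^2}{r+\delta},
\]
where $a_0\in(0,\frac1{64}]$ depends only on $\kappa$ and $\alpha$.
\end{lemma}

\begin{proof}
Fix one of the spins and call it $\sigma$, so that $\av{|F-\sigma|}\le2r$. For $|u|\le\frac12$, the increasing event $A=\{F>u\}$ differs from $\{\sigma=1\}$ with probability at most $4r\le\kappa/2$. Thus $q=P(A|\cG)$ satisfies $\av{\min(q,1-q)}\ge\kappa/2$. It follows that the event $E=\{\min(q,1-q)\ge\kappa/4\}$ has probability at least $\kappa/2$.

Let $p(z)=P(A|\cG,Z=z)$, a non-decreasing function, and define $K$ by $\Phi(-K)=\kappa/8$. Since $q=\int p\,d\Phi$, on $E$ we have
\[
p(K)\ge\Phi(-K),\qquad p(-K)\le\Phi(K).
\]
Given $\cG$, the $\eta^\perp(s)$ with $s\ge n$ are Gaussian, independent of $Z$, with variances at most $B^2$. Raising $z$ from $-K$ to $K$ lowers none of the relevant noises, and raises those with $s\ge n$ by at least $2K\delta$. By (\ref{eq:iso}),
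\[
\Phi^{-1}(p(K))\ge\Phi^{-1}(p(-K))+2K\delta/B .
\]
On $E$, the interval between these two quantiles meets $[-K,K]$. Its part inside $[-3K,3K]$ therefore has length at least $2K\delta/B$, so that $p(K)-p(-K)\ge2K\Phi'(3K)\delta/B$. Restricting to $Z\le-K$ and $Z^*\ge K$, we see that resampling changes the indicator of $A$ with probability at least $a_1\delta$, where
\[
a_1=\frac\kappa2\Big(\frac\kappa8\Big)^2\,\frac{2K\Phi'(3K)}B\le1 .
\]
Let $\tilde F$ be $F$ clipped to $[-\frac12,\frac12]$. Integration over $u$ gives $\av{|\tilde F-\tilde F^*|}\ge a_1\delta$.

On the other hand, $\tilde F=\tilde F^*$ unless $|F-\sigma|>\frac14$ or $|F-F^*|>\frac14$. The first of these events has probability at most $8r$. With $V=\|F-F^*\|^2$, the Cauchy-Schwarz inequality yields
\[
a_1\delta\le\sqrt{8rV}+4V .
\]
Hence $V\ge a_1\delta/8$ or $32rV\ge a_1^2\delta^2$. The lemma follows with $a_0=a_1^2/64$.
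\end{proof}

\subsection{Recursive scheme}

Let $\cF_n$ be generated by $\sigma(0)$ and $\eta(s)$, $s<n$. We say that $(H_n)$ holds if, for some $\kappa>0$,
\begin{equation}
e(\sigma(t)|\cF_n)\ge2\kappa\quad\text{for all }t>n,\tag{$H_n$}
\end{equation}
and likewise for the second run. By Lemma~\ref{le:basic}(iii), $(H_0)$ always holds with $\kappa=\frac18\Phi(-2B)$.

A \emph{class} is a set of spins of the same run at times greater than $n$. Its diameter is measured with $d$.

\begin{lemma}\label{le:rec}
Assume $(H_n)$. There is an $a\in(0,\kappa/8]$, depending only on $\kappa$ and $\alpha$, with the following properties.
\begin{itemize}
\item[(i)] Let $0<\delta\le\Delta_n(t)$, and let $F$ be a combination up to time $t+1$. Let $W$ be its total weight on finitely many disjoint classes with diameters $r_j\le a$. Then
\begin{equation}\label{eq:key}
\|F\|^2\ge\frac{a\,\delta^2\,W^2}{\sum_j(r_j+\delta)} .
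\end{equation}
In particular,
\begin{equation}\label{eq:pair}
d(\sigma(s),\sigma'(s'))\ge a\delta/2\qquad\text{for }n<s,s'\le t+1 .
\end{equation}
\item[(ii)] Suppose that, for some $\lambda>0$ and $\mu\ge0$, all combinations satisfy
\begin{equation}\label{eq:seed}
W_n\le\|F\|/\lambda+\mu W_{>n}.
\end{equation}
Let $t^*\le\infty$, and partition the spins at times in $(n,t^*]$ into finitely many classes with diameters $r_j$. If
\begin{equation}\label{eq:cond}
0<\delta\le\frac\lambda2,\qquad\sum_j(r_j+\delta)\le\frac a{4(1+\mu)^2},
\end{equation}
then $\Delta_n(t)\ge\delta$ for every finite $t$ with $n\le t\le t^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $Y$ from Lemma~\ref{le:dir} and put $Z=\kappa Y+\sqrt{1-\kappa^2}\,Z_0$, with $Z_0$ a new independent standard normal variable. The mutual information between $Z$ and the family of all cues and noises is $I=-\frac12\ln(1-\kappa^2)$. By Pinsker's inequality, their joint law is within total variation $\sqrt{I/2}\le\kappa$ of the product law; here we use $\kappa\le\frac14$. The $\sigma$-field $\cG$ of Lemma~\ref{le:sens} is contained in the one generated by $\cF_n$ and $Z$. So $(H_n)$ gives $e(\sigma(s)|\cG)\ge\kappa$ for all $s>n$.

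Lemma~\ref{le:sens} now applies with $\kappa\delta$ in place of $\delta$. For the second run we use $-Z$, which defines the same resampling. Let $w^{(j)}$ be the weight of class $j$ in $F$, and $F_j$ the corresponding weighted average of its spins. All $\tau_i$ up to time $t+1$ are non-decreasing in $Z$, so (\ref{eq:res}) gives
\[
\|F\|^2\ge\frac12\sum_j(w^{(j)})^2\|F_j-F_j^*\|^2\ge a_0\kappa^2\delta^2\sum_j\frac{(w^{(j)})^2}{r_j+\delta}.
\]
By Cauchy-Schwarz this implies (\ref{eq:key}) with $a=a_0\kappa^2$. For (\ref{eq:pair}), take $F=\frac12(\sigma(s)-\sigma'(s'))$ and two classes of one spin each.

(ii) By (\ref{eq:seed}), $\Delta_n(n)\ge\lambda\ge\delta$. Suppose that $\Delta_n(t)\ge\delta$ and $t<t^*$. For a combination up to time $t+1$, (\ref{eq:key}) and (\ref{eq:cond}) give $(1+\mu)W_{>n}\le\|F\|/(2\delta)$. Therefore
\[
W_n+W_{>n}\le\|F\|/\lambda+(1+\mu)W_{>n}\le\|F\|/\delta ,
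\]
that is, $\Delta_n(t+1)\ge\delta$.
\end{proof}

\section{Two cues at zero temperature}

\subsection{Absence of a common limit}

\begin{theorem}\label{th:main}
Consider the effective dynamics (\ref{eq:fc}) or (\ref{eq:dil}) at $T=0$, with $\alpha>0$, $m_0,m_0'\in[0,1]$ and $d_0>0$.
\begin{itemize}
\item[(a)] There is a $c=c(\alpha)>0$ such that $d(\sigma(s),\sigma'(s'))\ge c\,d_0/t$ for all $1\le s,s'\le t$.
\item[(b)] If both runs settle, then $\inf_{s,s'\ge1}d(\sigma(s),\sigma'(s'))>0$.
\end{itemize}
In particular, the two runs never converge to the same fixed point or two-cycle.
\end{theorem}

\begin{proof}
Take $n=0$. By (\ref{eq:start}) and the triangle inequality, $\|F\|\ge\sqrt{d_0}\,W_0-W_{>0}$. So (\ref{eq:seed}) holds with $\lambda=\sqrt{d_0}$ and $\mu=1/\sqrt{d_0}$. Both conditions in (\ref{eq:cond}) are then met if $\delta>0$ and
\begin{equation}\label{eq:simple}
\sum_j(r_j+\delta)\le a\,d_0/16 .
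\end{equation}

For (a), take $t^*=t$ and make each of the $2t$ spins a class of its own. Then $\delta=ad_0/(32t)$ satisfies (\ref{eq:simple}), and (\ref{eq:pair}) gives the claim with $c=a^2/64$.

For (b), take $t^*=\infty$. Group the spins after a time $t_0$ into four classes, according to run and parity. For large $t_0$ their diameters add up to at most $ad_0/32$. Make every other spin at a positive time a class of its own. There are finitely many classes, so some $\delta>0$ satisfies (\ref{eq:simple}). Then (\ref{eq:pair}) holds for all $s,s'\ge1$.
\end{proof}

\subsection{Nearby cues}

To find the dependence on $d_0$ we need $(H_n)$ for all $n$. This amounts to showing that no finite stretch of the noise determines the final state.

\begin{lemma}\label{le:Hn}
If a run at $T=0$ settles, then $\inf_{t>n}e(\sigma(t)|\cF_n)>0$ for every $n$.
\end{lemma}

\begin{proof}
Every term is positive by Lemma~\ref{le:basic}(i). It thus suffices to show that neither of the two limits $\sigma_1,\sigma_2$ is $\cF_n$-measurable. We allow either assignment of the labels $1,2$ to the parities.

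By Lemma~\ref{le:basic}(ii), the variables $\phi(t)$, $\eta(t)$, $U(t)$ and $h(t)$ are images of $\sigma(t)$ under fixed bounded linear maps. They therefore have $L^2$ limits $\phi_j,\eta_j,U_j,h_j$ along the parity of $\sigma_j$. Almost surely $\sigma_1h_2\ge0$ and $\sigma_2h_1\ge0$.

The $U_j$ are bounded. Indeed, the times can be split into a finite number $L$ of sets within which $C\ge\frac12$. As $C$ and $R$ are non-negative,
\[
\frac1{2L}\Big(\sum_sR(t,s)\Big)^2\le\|(R\sigma)(t)\|^2\le\frac1\alpha .
\]

Let $S_n$ be the span of $\sigma(s)$, $s<n$, with $S_0=\{0\}$. Put $\cH_n=\cI S_n$, which is also the span of $\eta(s)$, $s<n$. Note that if a variable depends only on the cue and a closed subspace of $\cH$, then $\Pi$ maps it into that subspace.

Suppose that $\sigma_1$ is $\cF_n$-measurable. Then $\eta_2\in\cH_n$. Otherwise $\eta_2$ would be a non-degenerate Gaussian given $\cF_n$, and $h_2$ would conditionally take both signs, contrary to $\sigma_1h_2\ge0$. We claim that also $\phi_2\in\cH_n$. In the case (\ref{eq:dil}) this is immediate.

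In the case (\ref{eq:fc}) we have
\[
\eta_j=\phi_j+\alpha^{-1/2}\,\Pi\sigma_j,\qquad U_j=\av{\sigma_j}+\sqrt\alpha\,\cI^{-1}\Pi\sigma_j .
\]
Since $\Pi\sigma_1\in\cH_n$, the noise $\eta_1$ lies in $\cK=\cH_n+\mathbb R\phi_1$, and $U_1$ is a constant plus an element of $S_n$. Thus $U_1$ takes finitely many values, whereas $\eta_1$ has a density. So $h_1\ne0$ almost surely, and $\sigma_2=\sgn h_1$ depends only on the cue and $\cK$. It follows that $\Pi\sigma_2\in\cK$ and $\phi_2\in\cK$, which means $\sigma_2\in S_n+\mathbb R\sigma_1$. Hence $\sigma_2$ is $\cF_n$-measurable. This gives $\Pi\sigma_2\in\cH_n$ and proves the claim.

In both cases $\sigma_2\in S_n$. For $n=0$ this is absurd. For $n\ge1$ it makes $\sigma_2$ measurable with respect to $\cF_{n-1}$, and the lemma follows by induction on $n$.
\end{proof}

\begin{theorem}\label{th:near}
In the setting of Theorem~\ref{th:main}, fix $m_0=m_0'\in[0,1)$ and suppose that a run with this initial overlap settles. Then $\sup_td(t)\to0$ as $d_0\to0$. However, for every $\varepsilon>0$ there is a $c_\varepsilon>0$, independent of $d_0$, such that
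\[
\liminf_{s,s'\to\infty}d(\sigma(s),\sigma'(s'))\ge c_\varepsilon\,d_0^{\,\varepsilon}.
\]
\end{theorem}

\begin{proof}
The two runs have the same law, and this law does not depend on $d_0$. In particular they share $m$ and $R$. For fixed $t$, the norm $\|h(t)-h'(t)\|$ is therefore at most a constant times $\max_{s\le t}\sqrt{d(s)}$. Since $P(h(t)=0)=0$, induction shows that $d(t)\to0$ as $d_0\to0$. Settling makes this convergence uniform in $t$, because
\[
d(t+2j)\le d(t)+2\,d(\sigma(t),\sigma(t+2j)).
\]

For the lower bound put $\delta_n=\inf_t\Delta_n(t)$. By Lemma~\ref{le:Hn}, Lemma~\ref{le:rec} applies at every level $n$, with a constant $a^{(n)}$ independent of $d_0$. Choose classes as in the proof of Theorem~\ref{th:main}(b), with total diameter at most $a^{(n)}/8$. Their number does not depend on $d_0$ either. Hence there is a $c_n>0$, independent of $d_0$, such that
\begin{equation}\label{eq:level}
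\text{(\ref{eq:seed}) with $\mu=0$ and $\lambda\le1$}\quad\Longrightarrow\quad\delta_n\ge c_n\lambda .
\end{equation}

Consider first $n=0$. Every spin is non-decreasing in its own cue, and the noises are independent of the cues. The conditional mean of a combination $F$ given both cues is thus $x+y\sigma(0)-y'\sigma'(0)$, with $y,y'\ge0$ and $y+y'\ge W_0$. Using $d_0\le1-m_0\le1-m_0^2$, we obtain from its variance
\[
\|F\|^2\ge(y-y')^2(1-m_0^2)+4yy'd_0\ge d_0W_0^2 .
\]
So $\delta_0\ge c_0\sqrt{d_0}$ by (\ref{eq:level}).

For $n\ge1$, apply (\ref{eq:key}) at level $n-1$, with the two spins at time $n$ as the only classes. This gives $\|F\|^2\ge\frac12a^{(n-1)}\delta_{n-1}W_n^2$ for every combination. By (\ref{eq:level}),
\[
\delta_n\ge c_n\big(\tfrac12a^{(n-1)}\delta_{n-1}\big)^{1/2}.
\]
Thus $\delta_n$ is at least a constant times $d_0^{\,2^{-n-1}}$. Choose $n$ with $2^{-n-1}\le\varepsilon$ and use (\ref{eq:pair}).
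\end{proof}

\subsection{Discussion}

For $m_0=0$ and $k=1$, the process (\ref{eq:dil}) is that of the SK model. In our order of limits, the nonzero limit of $d(\infty)$ suggested in \cite{GDM87} is therefore incompatible with settling. If the dynamics settles, the final distance does vanish with $d_0$. It does so more slowly than every power, which would be hard to distinguish from a jump in a simulation.

The constant in Theorem~\ref{th:main}(a) is at least $e^{-O(1/\alpha)}$ as $\alpha\to0$. The results are thus compatible with very accurate retrieval. They show that the cue influences which of the few residual errors are made.

\section{Other architectures}

In the diluted networks (\ref{eq:dil}), the identity $G(t,t-2)=0$ of \cite{BBV} extends to all even lags. This parity rule is known for the SK model \cite{EO92,EO94,EBKZ24}, and the signal term does not affect it. Suppose that each $\sigma(s)$ with $s\le t$ depends only on the cue and on the noises $\eta(u)$ with $s-u$ odd. Then $R(t,s)=kG(t,s)$ vanishes for even $t-s$. By (\ref{eq:h}), $\sigma(t+1)$ depends only on the cue and on $\eta(t),\eta(t-2),\dots$, which closes the induction.

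The even and odd times are therefore two runs, each driven by the noise of the other. For $m_0=0$ they are uncorrelated. In retrieval both lie close to the pattern, and one might expect them to merge. They cannot converge to a common state.

\begin{theorem}\label{th:dil}
Consider one run of the diluted effective dynamics (\ref{eq:dil}) at $T=0$, with $\alpha>0$, $0\le k\le1$ and $m_0\in[0,1]$.
\begin{itemize}
\item[(a)] There is a $c=c(\alpha)>0$ such that $1-C(t,t+1)\ge c/t$ for all $t\ge1$.
\item[(b)] If the run settles, its limit is a two-cycle in which a positive fraction of the neurons flips at every step.
\end{itemize}
In particular, the run never converges to a fixed point: $\liminf_{t,s\to\infty}C(t,s)<1$.
\end{theorem}

\begin{proof}
Define combinations and $\Delta_0(t)$ with the family $\tau_t=(-1)^t\sigma(t)$. Let a class consist of spins at positive times of equal parity. For $0<\delta\le\Delta_0(t)$, the proof of Lemma~\ref{le:dir} gives a unit vector $Y\in\cH$ with $(-1)^s\av{Y\eta(s)}\ge\delta$ for all $s\le t$.

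Form $Z$ as in Lemma~\ref{le:rec}. By the parity rule, Lemma~\ref{le:sens} applies to odd classes with $Z$ and to even classes with $-Z$. Moreover, all $\tau_s$ with $s\le t+1$ are non-increasing in $Z$. These facts and $(H_0)$ are all that the proof of Lemma~\ref{le:rec} uses. That lemma therefore holds here with $n=0$, and (\ref{eq:pair}) now bounds the distance between an even and an odd spin.

Since $\|F\|\ge W_0-W_{>0}$, condition (\ref{eq:seed}) holds with $\lambda=\mu=1$. Taking $t$ classes of one spin each and $\delta=a/(16t)$, we get
\[
1-C(t,t+1)=2\,d(\sigma(t),\sigma(t+1))\ge a^2/(16t).
\]
If the run settles, take two late classes of total diameter at most $a/32$, and make each earlier spin a class of its own. Then (\ref{eq:cond}) holds for some $\delta>0$ with $t^*=\infty$. By (\ref{eq:pair}), the even and odd limits are at distance at least $a\delta/2$.
\end{proof}

This covers the extremely diluted symmetric network \cite{WS91}, whose effective dynamics is that of the SK model with a ferromagnetic bias. It applies at arbitrarily small loading, and even when the network starts in the pattern itself. By (a), the mean number of flips per neuron up to time $t$ grows at least like $\ln t$. The stationary ansatz $C(t,s)\to1$ at zero temperature is never exact for this network.

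\section{Concluding remarks}

In the effective dynamics of the Little-Hopfield model at positive loading, two different cues do not converge to the same fixed point or two-cycle. In the extremely diluted networks at zero temperature, a single run does not converge to a fixed point. The proofs rest on the positivity of the response and on the equality between the covariance of the modified noise and the spin correlations.

Three questions remain open. First, we have not proved that symmetric networks settle. Without that assumption we have only the bounds of order $1/t$ at $T=0$, so two runs that wander forever might still approach each other. Second, a finite symmetric network always ends in a cycle of length at most two \cite{GO80}, but in simulations the time needed grows with $N$ \cite{RI05}. Our results do not reach such times. Third, Theorem~\ref{th:dil} is not proved for the fully connected network. There $G(t,t-2)$ vanishes, but $R(t,t-2)=G(t,t-1)G(t-1,t-2)$ does not, and this term couples the even and odd times.

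\begin{thebibliography}{99}

\bibitem{C01} Coolen A C C 2001 in {\it Handbook of Biological Physics} vol 4, ed F Moss and S Gielen (Elsevier)

\bibitem{GDM87} Gardner E, Derrida B and Mottishaw P 1987 J. Physique {\bf 48} 741

\bibitem{EO92} Eissfeller H and Opper M 1992 Phys. Rev. Lett. {\bf 68} 2094

\bibitem{BBV} Boll\'e D, Busquets Blanco J and Verbeiren T 2003 The signal-to-noise analysis of the Little-Hopfield model revisited, arXiv:cond-mat/0307499

\bibitem{DGZ87} Derrida B, Gardner E and Zippelius A 1987 Europhys. Lett. {\bf 4} 167

\bibitem{D87} Derrida B 1987 J. Phys. A: Math. Gen. {\bf 20} L721

\bibitem{KP88} Koml\'os J and Paturi R 1988 Neural Networks {\bf 1} 239

\bibitem{G86} Gardner E 1986 J. Phys. A: Math. Gen. {\bf 19} L1047

\bibitem{F97} Fontanari J F 1997 J. Phys. A: Math. Gen. {\bf 30} 6655

\bibitem{HS25} Huang B and Sellke M 2025 Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427

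\bibitem{P82} Pitt L D 1982 Ann. Probab. {\bf 10} 496

\bibitem{EPW67} Esary J D, Proschan F and Walkup D W 1967 Ann. Math. Statist. {\bf 38} 1466

\bibitem{B75} Borell C 1975 Invent. Math. {\bf 30} 207

\bibitem{ST78} Sudakov V N and Tsirel'son B S 1978 J. Soviet Math. {\bf 9} 9

\bibitem{EBKZ24} Erba V, Behrens F, Krzakala F and Zdeborov\'a L 2024 Quenches in the Sherrington-Kirkpatrick model, arXiv:2405.04267

\bibitem{EO94} Eissfeller H and Opper M 1994 Phys. Rev. E {\bf 50} 709

\bibitem{WS91} Watkin T L H and Sherrington D 1991 J. Phys. A: Math. Gen. {\bf 24} 5427

\bibitem{GO80} Goles E and Olivos J 1980 Discrete Math. {\bf 30} 187

\bibitem{RI05} Risau-Gusman S and Idiart M A P 2005 Phys. Rev. E {\bf 72} 041913

\end{thebibliography}
\end{document}
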